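\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{question}[theorem]{\indent Question}
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\es}{\varepsilon}

\title{Shadows of dense families of permutations and an approximate
Kraft-McMillan theorem for pattern-free codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $k\ge2$, and let a family contain a fraction at least $e^{-k}$ of the
permutations of some length $n\le k^2$. We prove that for
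$N\ge Ck^2\log^6k$, with $C$ an absolute constant, all but a fraction
$\exp(-N/(Ck\log^5k))$ of the permutations of length $N$ contain a member
of the family as a pattern. For large $n$, densities between
$e^{-\sqrt n}$ and $1/2$, and $N\ge Cn\log^6n$, this identifies the
largest possible fraction of exceptions as $\exp(-N/\sqrt n)$, up to a
power of $\log N$ in the exponent. The terms of the Kraft sum of a
pattern-free code with such a density at length $n$ must therefore decay
at this rate. Conversely, for large $n$, every finite parameter sequence
that starts with at most $n!/2$ codewords of length $n$ and then decays at
this rate, with a suitable power of $\log N$, is realised by a
pattern-free code.
\end{abstract}

\section{Introduction}
In the rank modulation scheme for flash memories~\cite{jiang}, a group of
cells stores the permutation formed by its charge levels. Compressing a
source into groups of varying size leads to codes whose codewords are
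permutations of varying length. Such a code is pattern-free if no codeword
can be obtained from another by discarding some cells and ranking the rest.

Visk and Riet~\cite{vr} showed that pattern-free codes satisfy a Kraft
inequality, and that the corresponding converse of McMillan is false. So
the Kraft inequality does not tell us which numbers of codewords of each
length are possible. The difficulty is that we do not know how many long
permutations are ruled out by an arbitrary set of short codewords. This is
the Kruskal-Katona problem for the pattern order.

In this work, we solve that problem up to logarithmic factors in the
exponent, for dense sets and separated lengths. Suppose that a set
contains a fraction at least $e^{-\sqrt n}$ of the permutations of length
$n$, and that $N\ge Cn\log^6n$. We show that it rules out all but a
fraction $\exp(-N/(C\sqrt n\log^5n))$ of the permutations of length $N$.
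A construction of Fox~\cite{fox} shows that $\sqrt n$ is the correct
power, even for sets of density $1/2$. We use the same construction to
prove a McMillan-type converse with the same power. Our main theorem,
Theorem~\ref{main}, also treats sparser sets, although for those we do not
show that its rate of decay is optimal.

The proof has two parts. If many long permutations survive, then all
copies of the short ones in a fine grid are blocked by a family of
obstacles of small total weight. We then show that any such family can be
dodged. This second part, in which we fold the grid onto itself, is the
main new idea.

\section{Notation}
Write $[k]:=\{1,\dots,k\}$. Logarithms are natural unless a base is shown,
and all implied constants are absolute. The set of permutations of $[n]$
is $\Sym_n$, and the \emph{density} of $A\subseteq\Sym_n$ is $|A|/n!$.

A set of $n$ points in the plane, no two on a horizontal or vertical line,
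is a \emph{copy} of $\sigma\in\Sym_n$ if its heights, read from left to
right, are ordered like $\sigma(1),\dots,\sigma(n)$. We identify a
permutation $\tau$ with the set of points $(i,\tau(i))$, and call $\sigma$
a \emph{pattern in} $\tau$ if $\tau$ contains a copy of $\sigma$. For
example, $132$ is a pattern in $2413$, and $321$ is not. Independent
uniform points in a square form a copy of a uniformly random permutation.
The \emph{direct sum} $\sigma\oplus\tau$ is formed by putting $\tau$ above
and to the right of $\sigma$.

For a finite set $V$, the random subset $V_p$ contains each element
independently with probability $p$. Let $\cH$ be a family of subsets of
$V$. A set is \emph{$\cH$-free} if it contains no member of $\cH$. A
family $\cU$ is a \emph{cover} of $\cH$ if every member of $\cH$ contains
a member of $\cU$. The \emph{$q$-weight} of $\cU$ is
$$w_q(\cU):=\sum_{U\in\cU}q^{|U|}.$$
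A \emph{down-set} is a family closed under taking subsets. We use the
Harris inequality and the Lov\'asz local lemma as stated in~\cite{as}.

\section{Pattern-free codes and their shadows}
\begin{definition}
A \emph{pattern-free code} is a finite set of permutations, none of which
is a pattern in another. Its \emph{parameter sequence} is
$(a_1,a_2,\dots)$, where $a_l$ is the number of codewords in $\Sym_l$.
\end{definition}

\begin{proposition}[\cite{vr}]\label{kraft}
Every pattern-free code satisfies $\sum_l a_l/l!\le1$.
\end{proposition}

For $A\subseteq\Sym_n$, let $\alpha_N(A)$ be the density of the set of
permutations in $\Sym_N$ having no member of $A$ as a pattern. This set is
the complement of the \emph{upper shadow} of $A$ at length $N$. If $A$ is
the set of codewords of length $n$ in a pattern-free code, then
$a_N/N!\le\alpha_N(A)$ for $N>n$, and equality is attained by a code with
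two lengths. Clearly $\alpha_N(A)$ does not increase with $N$. Disjoint
blocks of positions in a random permutation have independent patterns, so
\begin{equation}\label{blocks}
\alpha_N(A)\le\alpha_{N_0}(A)^{\lfloor N/N_0\rfloor}.
\end{equation}

\begin{question}\label{q}
How large can $\alpha_N(A)$ be, given the density of $A\subseteq\Sym_n$?
\end{question}

For words under deletion there are exact theorems on smallest shadows,
see~\cite{shaw} and its references. For permutations,
inequality~(\ref{blocks}) gives $2^{-\lfloor N/n\rfloor}$ at density
$1/2$. At density $e^{-\sqrt n}$ it gives nothing useful for $N$
polynomial in $n$.

The stronger bounds known to us concern a single pattern
$\sigma\in\Sym_n$, and require $N$ of order at least $n^2$. In that range
a greedy embedding gives $\exp(-\Omega(N/n))$. He and Kwan~\cite{hk}
obtained $\exp(-\Omega(n^{5/4}))$ for almost all $\sigma$, with $N$ a
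large constant times $n^2$. The Marcus-Tardos theorem~\cite{mt} gives
$L^N/N!$, where $L$ depends only on $\sigma$, and Geneson~\cite{geneson}
showed that $L\le\exp(n^{1/2+o(1)})$. We shall reach the rate $N/\sqrt n$
when $N$ is only slightly larger than $n$.

\section{Covers and random sets}\label{covers}
We need to turn a lower bound on the probability of being $\cH$-free into
a cover of small weight. Campos and Samotij~\cite{cs} did this for
$r$-uniform families, losing a factor $4r^2$ in the sampling probability,
and conjectured a stronger form. That conjecture and its variants are the
subject of the recent preprints~\cite{cpp,csc}. We need a polylogarithmic
loss, as in Lemma~\ref{ld} below. We claim no priority for that estimate,
but we prove it in full from two known results.

\subsection{Two known results}
\begin{proposition}[Park and Pham~\cite{pp}]\label{parkpham}
There is an absolute constant $K_0$ with the following property. Let
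$t\ge1$, and let the members of $\cH$ have size at most $2^t$. If $V_p$ is
$\cH$-free with probability at least $1/2$, then $\cH$ has a cover of
$q$-weight at most $1/2$, where $q=p/(K_0t)$.
\end{proposition}

\begin{corollary}\label{smallprob}
With the same size bound and the same $q$, suppose that $V_p$ contains a
member of $\cH$ with probability $\theta$, where $0<p<1$. Then $\cH$ has a
cover of $q$-weight at most $2\theta$.
\end{corollary}

\begin{proof}
If $\theta=0$ then $\cH$ is empty, and if $\theta>1/2$ we use the cover
$\{\emptyset\}$. Otherwise apply Proposition~\ref{parkpham} to
$\lfloor1/(2\theta)\rfloor\ge1/(4\theta)$ disjoint copies of $\cH$, and
restrict the cover to the copy on which it is lightest.
\end{proof}

\begin{proposition}[Campos and Samotij~\cite{cs}]\label{containers}
Let $0<\rho\le\delta<1$, and let $\cH$ consist of nonempty subsets of $V$.
There is a family of sets $S\subseteq V$ of size at most $\rho|V|/\delta$,
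each with an associated set $X(S)\subseteq V$, such that:
\begin{enumerate}
\item every $\cH$-free set $I$ satisfies $S\subseteq I\subseteq X(S)$ for
one of these $S$;
\item for each $X=X(S)$ there is a nonempty down-set $\cD$ of $\cH$-free
subsets of $X$ such that, for all $L\in\cD$,
\begin{equation}\label{solid}
\Pr(L\cup X_\rho\in\cD)\ge(1-\delta)^{|L|}(1-\rho)^{\delta|X|}.
\end{equation}
\end{enumerate}
\end{proposition}

Here $\cD$ is the family of independent sets of the hypergraph in
Theorem~E of~\cite{cs}. It contains all singletons of $X$, and that
theorem gives
$\Pr(L\subseteq X_\rho\mid X_\rho\in\cD)\ge((1-\delta)\rho)^{|L|}$.
Proposition~2.2 of~\cite{cs} then gives
$\Pr(X_\rho\in\cD)\ge(1-\rho)^{\delta|X|}$. Together these
yield~(\ref{solid}).

\subsection{A cover from a small probability}
In both lemmas of this subsection, $t\ge2$ is an integer, $0<p\le1/2$,
$p|V|\le2^t$, and the members of $\cH$ are nonempty and have size at most
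$2^t$. Put $\es:=1/400$.

\begin{lemma}\label{linear}
There are absolute constants $0<\gamma,c<1$ with the following property.
If $V_p$ is $\cH$-free with probability at least $e^{-\gamma p|V|}$, then
$\cH$ has a cover by nonempty sets of $q$-weight at most $\es q|V|$, where
$q=cp/t^2$.
\end{lemma}

\begin{proof}
Choose $\gamma$ with $\gamma(2+\log(1/\gamma))\le\es/3$. Put
$\delta:=\es/(24t^2)$, $\rho:=\gamma\delta p$ and $q:=\rho/K$, where $K$
is a large constant. Proposition~\ref{containers} gives
$$e^{-\gamma p|V|}\le\sum_S p^{|S|}e^{-p|V\setminus X(S)|}.$$
Each $S$ has size at most $\gamma p|V|$, so
$$\sum_Sp^{|S|}\le\gamma^{-\gamma p|V|}(1+\gamma p)^{|V|}
\le(e/\gamma)^{\gamma p|V|}.$$
Hence some $X=X(S)$ has $|V\setminus X|\le\es|V|/3$. Fix this $X$ and its
down-set $\cD$. The singletons of $V\setminus X$ cover the members of
$\cH$ that do not lie in $X$.

Put $l_1:=2^t$ and $l_{j+1}:=l_j-\lceil l_j/t\rceil$, stopping at $l_J=1$.
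Then $l_{j+1}\ge l_j/3$ and $J\le t^2$. We shall choose sets
$\emptyset=L_1\subseteq\dots\subseteq L_J$ in $\cD$, and we write
$$\cF_j:=\{T\subseteq X: |T|\le l_j,\ L_j\cup T\notin\cD\}.$$
All members of $\cH$ lying in $X$ belong to $\cF_1$.

Suppose that $L_j$ has been chosen and $j<J$. Let $W$ be distributed as
$X_\rho$ conditioned on $L_j\cup X_\rho\in\cD$, and put
$L_{j+1}:=L_j\cup W$. For each $F\in\cF_j$ containing no member of
$\cF_{j+1}$, choose a minimal $T\subseteq F\setminus W$ such that
$W\cup T$ contains a member of $\cF_j$. Let $\cU_j$ be the family of these
sets $T$. Then $\cU_j\cup\cF_{j+1}$ covers $\cF_j$.

To bound the expected weight of $\cU_j$ we adapt the counting argument
of~\cite{pp}. A set $T\in\cU_j$ contains no member of $\cF_{j+1}$, and
$L_{j+1}\cup T\notin\cD$, so $|T|>l_{j+1}$. Split it into a set $T'$ of
size $l_{j+1}$ and a set $B$ with $1\le|B|\le\lceil l_j/t\rceil$. Put
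$Z:=W\cup T'$. Since $T'\notin\cF_{j+1}$, we have $L_j\cup Z\in\cD$. Also
$$\Pr(X_\rho=W)\,q^{|T|}\le\Pr(X_\rho=Z)\,K^{-l_{j+1}}q^{|B|}.$$
By minimality, $T$ lies in every member of $\cF_j$ contained in
$Z\cup B=W\cup T$, and there is such a member. So each pair $(Z,B)$ comes
from at most $2^{l_j}$ pairs $(W,T)$. As $q|V|\le2^t$,
$$\sum_Bq^{|B|}\le\sum_{i=1}^{\lceil l_j/t\rceil}\frac{(q|V|)^i}{i!}
\le2q|V|\,2^{l_j}.$$
Summing over $Z$ and dividing by $\Pr(L_j\cup X_\rho\in\cD)$, we obtain
$$\E\,w_q(\cU_j)\le2q|V|\,(4K^{-1/3})^{l_j}.$$
The Harris inequality gives $\E|W|\le\rho|V|$. By Markov's inequality we
can fix $W$ so that both $w_q(\cU_j)$ and $|W|$ are at most three times
these bounds. The $l_j$ are distinct, so
$\sum_jw_q(\cU_j)\le\es q|V|/3$ when $K$ is large.

Finally, $\cF_J$ consists of singletons, and $L_J\cup X_\rho\in\cD$ is
possible only if $X_\rho$ misses them all. By~(\ref{solid}),
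$$\rho|\cF_J|\le2\delta(|L_J|+\rho|V|)\le6\delta J\rho|V|,$$
so $|\cF_J|\le\es|V|/4$. The singletons of $V\setminus X$, the families
$\cU_j$ and the family $\cF_J$ form the required cover.
\end{proof}

We now pass to an arbitrary probability by superposing many copies of
$\cH$.

\begin{lemma}\label{ld}
There is an absolute constant $C_1$ with the following property. If
$H\ge1$ and $V_p$ is $\cH$-free with probability at least $e^{-H}$, then
$\cH$ has a cover by nonempty sets of $q$-weight at most $H$, where
$q=p/(C_1t^3)$.
\end{lemma}

\begin{proof}
Put $\Lambda:=p|V|$, $M:=\lfloor\gamma\Lambda/H\rfloor$ and
$s:=\lfloor c\Lambda/(8t^2)\rfloor$. If $M=0$ or $s=0$, then the cover by
all singletons will do. So assume $M,s\ge1$.

Let $\tilde V:=V^M$. Let $\tilde\cH$ consist of the subsets of $\tilde V$
that some coordinate projection maps bijectively onto a member of $\cH$.
Sample $\tilde V$ with probability $\Lambda/|\tilde V|$. Each projection
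of the sample is $\cH$-free with probability at least $e^{-H}$. By the
Harris inequality, the sample is $\tilde\cH$-free with probability at
least $e^{-MH}\ge e^{-\gamma\Lambda}$. Lemma~\ref{linear} therefore gives
a cover $\cU$ of $\tilde\cH$ with
$$w_{\tilde q}(\cU)\le\es\tilde q|\tilde V|\le16\es s,\qquad
\tilde q:=\frac{c\Lambda}{t^2|\tilde V|}\ge\frac{8s}{|\tilde V|}.$$

\emph{Choosing a coordinate.} Let $x_0,\dots,x_s$ be independent uniform
elements of $\tilde V$. Let $D$ be the sum of $2^{|I|}$ over all sets $I$
with $0\in I\subseteq\{0,\dots,s\}$ for which the $x_i$, $i\in I$, are
distinct and form a member of $\cU$. A member of size $u$ contributes to
$\E D$ the amount
$$2^u\binom{s}{u-1}\frac{u!}{|\tilde V|^u}
\le\frac{u4^{-u}\tilde q^{\,u}}s\le\frac{2^{-u}\tilde q^{\,u}}s.$$
Write $D=D'+D''$, where $D'$ collects the terms with $|I|\le t$. Then
$\E D'\le1/24$ and $\E D''\le2^{-t}\le1/M$. Moreover,
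$D'\le2^t(s+1)^t=e^{O(t^2)}$.

For $a\in[M]$, a subscript $a$ will denote conditional expectation given
the $a$-th coordinates of $x_0,\dots,x_s$. Put
$\phi:=(D'+\frac1{24})/\E(D'+\frac1{24})$. The $M$ coordinates are
independent, and relative entropy with respect to a product measure is
superadditive. Hence
$$\sum_{a=1}^M\E(\phi_a\log\phi_a-\phi_a+1)\le\E\,\phi\log\phi=O(t^2).$$
The expression in brackets is nonnegative. If $D'_a\ge1/4$, then
$\phi_a\ge3$ and the expression is at least $1$. Also
$\Pr(D''_a\ge1/4)\le4/M$. So we can fix $a$ with
\begin{equation}\label{coordinate}
\Pr(D_a>1/2)=O(t^2/M)=O(t^2H/\Lambda).
\end{equation}

\emph{Returning to $V$.} Independently for each $v\in V$, choose a uniform
element $\tilde v\in\tilde V$ with $a$-th coordinate $v$. For nonempty
$B\subseteq V$, let $E_B$ be the event $\{\tilde v:v\in B\}\in\cU$, and
put $y_B:=2^{|B|}\Pr(E_B)$. We claim that every $F\in\cH$ has an element
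$v$ with
\begin{equation}\label{heavy}
\sum_{B:\ v\in B\subseteq F}y_B>1/2.
\end{equation}
Otherwise, for each $B\subseteq F$, the product of $1-y_{B'}$ over the
sets $B'\subseteq F$ meeting $B$ is at least $2^{-|B|}$. By the local
lemma there is then an outcome in which no $E_B$ with $B\subseteq F$
occurs. This is impossible, because $\{\tilde v:v\in F\}$ belongs to
$\tilde\cH$.

Let $\cH_v$ consist of the sets $F\setminus\{v\}$ for which $F\in\cH$ and
$v$ satisfy~(\ref{heavy}). Let $v_i$ be the $a$-th coordinate of $x_i$. If
$\{v_1,\dots,v_s\}$ contains a member of $\cH_{v_0}$, then $D_a>1/2$.

A Poisson number, of mean $s/2$, of uniform elements of $V$ forms the set
$V_{p'}$, where
$$p':=1-e^{-s/(2|V|)}\ge cp/(64t^2).$$
By Chebyshev's inequality, this number exceeds $s$ with probability at
most $2/s=O(t^2/\Lambda)$. Let $\theta_v$ be the probability that $V_{p'}$
contains a member of $\cH_v$. It follows from~(\ref{coordinate}) that
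$$\sum_{v\in V}\theta_v=|V|\cdot O(t^2H/\Lambda)=O(t^2H/p).$$
For large $C_1$ we have $q\le p'/(K_0t)$. Corollary~\ref{smallprob} then
covers $\cH_v$ by subsets of $V\setminus\{v\}$ of total $q$-weight at most
$2\theta_v$. Add $v$ to each of these sets, and take the union over $v$.
This covers $\cH$ with weight at most $2q\sum_v\theta_v=O(H/C_1)$, which
is at most $H$ for large $C_1$.
\end{proof}

\section{An approximate Kruskal-Katona theorem for permutation patterns}
We can now state our main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $k\ge2$
be an integer, let $1\le n\le k^2$, and let $A\subseteq\Sym_n$ have
density at least $e^{-k}$. Then, for every $N\ge Ck^2\log^6k$,
$$\alpha_N(A)\le\exp\left(-\frac{N}{Ck\log^5k}\right).$$
\end{theorem}

By Lemma~\ref{ld}, our task is to find a copy of a member of $A$ that
dodges a given family of obstacles of weight about $k$. A random copy
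meets about $k$ obstacles, and we would like to move the offending points.
To keep the pattern intact, each move must push other points aside, and
these may run into new obstacles. We prevent this by giving each column
several parallel slots. Points are pushed only from one slot to another,
and we test for obstacles after identifying the slots. A push is then
invisible to the test.

\subsection{Folding the grid}
Fix $k$, $n$ and $A$ as in the Theorem. Put $R:=\lceil3\log(8k)\rceil$,
and let $d$ be sufficiently large in terms of $k$. Order the sets
$$\Omega:=[4k]\times[2R+1]\times[d],\qquad\Omega':=[4k]\times[d]$$
lexicographically. We call the three entries of an element of $\Omega$ its
\emph{block}, \emph{slot} and \emph{offset}. Our grid is
$V:=\Omega\times\Omega$, and the \emph{folded grid} is
$V':=\Omega'\times\Omega'$. The map $\pi:V\to V'$ forgets both slots. The
blocks divide $V'$ into $4k$ \emph{columns} and $4k$ \emph{rows}. A column
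and a row meet in a \emph{cell} of $d^2$ points.

Let $\cH$ be the family of all copies in $V$ of members of $A$.

\begin{lemma}\label{fold}
Put $q:=12R/d^2$. Every cover of $\cH$ by nonempty sets has $q$-weight
greater than $kR$.
\end{lemma}

\begin{proof}
Suppose that $\cU$ is such a cover with $w_q(\cU)\le kR$. Let $\cU'$
consist of the sets $\pi(U)$ for which $U\in\cU$ and $\pi$ is injective on
$U$. Then $w_q(\cU')\le kR$.

\emph{Step 1: light rows and columns.} Define the \emph{load} of a column
or row as the sum of $(q/2)^{|U|}$ over all $U\in\cU'$ that meet it. Since
$|U|2^{-|U|}\le1/2$, the loads of the columns sum to at most $kR/2$. So we
can choose $2k$ columns of load at most $R/4$, and likewise $2k$ rows. We
call these \emph{light}.

\emph{Step 2: a well-spread random copy.} Let $S$ be uniformly distributed
on the copies of members of $A$ in $[kd]^2$. There are
$|A|\binom{kd}n^2$ of them. For large $d$, this is a fraction at least
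$e^{-k}/2$ of all $n$-element subsets of $[kd]^2$. As $n\le k^2$, every
set $T$ satisfies
$$\Pr(T\subseteq S)\le2e^kd^{-2|T|}.$$
As in work on sunflowers~\cite{alwz}, take a maximal set $F$ with
$\Pr(F\subseteq S)\ge(e/d^2)^{|F|}$. Then $e^{|F|}\le2e^k$, so $|F|\le k$.
From now on we condition on $F\subseteq S$. By maximality, every $T$
satisfies
\begin{equation}\label{spread}
\Pr(T\subseteq S\setminus F)\le(e/d^2)^{|T|}.
\end{equation}

Cut the horizontal axis $[kd]$ after each multiple of $d$ and after each
first coordinate of a point of $F$. This gives at most $2k$ intervals of
length at most $d$. Translate them, in order, into distinct light columns.
Treat the vertical axis in the same way. We may now regard $S$ as a random
copy in $V'$ of a member of $A$, lying in the light rows and columns.
Inequality~(\ref{spread}) still holds, and each row and each column
contains at most one point of $F$.

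\emph{Step 3: few points meet obstacles.} In each cell formed by a light
row and a light column, choose a uniformly random set of $2R$ \emph{spare}
points. Make these choices independently of each other and of $S$. Let $Y$
consist of $S\setminus F$ and all spare points. By~(\ref{spread}),
$$\Pr(T\subseteq Y)\le\left(\frac{e+2R}{d^2}\right)^{|T|}\le(q/4)^{|T|}.$$
Let $Z$ be the union of a maximal collection of pairwise disjoint members
of $\cU'$ contained in $Y$. Then $Y\setminus Z$ is $\cU'$-free.

We bound $Z$ by the disjoint-families method of Erd\H{o}s and
Tetali~\cite{et}. Fix a light row or column $\Gamma$. Let $\mathcal W$
range over all collections of pairwise disjoint members of $\cU'$ that
each meet $\Gamma$, including the empty collection. Then
\begin{align*}
\E\,2^{|Z\cap\Gamma|}
&\le\sum_{\mathcal W}\Pr\Big(\bigcup\mathcal W\subseteq Y\Big)
\prod_{U\in\mathcal W}2^{|U|}\\
&\le\sum_{\mathcal W}\prod_{U\in\mathcal W}(q/2)^{|U|}\le e^{R/4}.
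\end{align*}
Hence
$$\Pr(|Z\cap\Gamma|\ge R)\le(e^{1/4}/2)^R\le e^{-R/3}\le1/(8k).$$
There are $4k$ choices of $\Gamma$. Some spare point lies in $S$ with
probability at most $2Rn/d^2<1/2$. So we can fix an outcome in which no
spare point lies in $S$, and every row and every column contains fewer
than $R$ points of $Z$.

\emph{Step 4: unfolding.} Call a point of $S$ \emph{moved} if it lies in
$F\cup Z$. Each row and each column has at most $R$ moved points. Each
cell that meets $S$ has more than $R$ spare points outside $Z$. So there
is an injection $f:S\to Y\setminus Z$ that fixes the unmoved points and
sends each moved point to a spare point of its own cell.

In each column, read the points of $S$ from left to right. Give the $j$-th
moved point the horizontal slot $2j$. Give an unmoved point the horizontal
slot $2j+1$ if exactly $j$ moved points precede it in its column. Assign
vertical slots in each row in the same way. All slots lie in $[2R+1]$. For
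$z\in S$, let $\hat z\in V$ be the point with the blocks and offsets of
$f(z)$ and the slots assigned to $z$.

The map $z\mapsto\hat z$ preserves the horizontal order. For two points in
different columns, the blocks are unchanged. For two points in the same
column with different slots, the slots are in the correct order. Two
points in the same column with the same slot are both unmoved, and keep
their offsets. The vertical order is preserved for the same reasons.

Thus $\hat S:=\{\hat z:z\in S\}$ belongs to $\cH$, and so it contains some
$U\in\cU$. But $\pi$ maps $\hat S$ injectively into $Y\setminus Z$. Hence
$\pi(U)$ is a member of $\cU'$ inside the $\cU'$-free set $Y\setminus Z$,
a contradiction.
\end{proof}

\subsection{Proof of the Theorem and its consequences}
\begin{proof}[Proof of Theorem~\ref{main}]
The hypotheses remain true when $k$ is increased. By adjusting $C$, we may
therefore assume that $k$ is large. Put $t:=\lceil3\log_2k\rceil$ and
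$p:=C_1t^3q$, with $q$ as in Lemma~\ref{fold}. For large $d$ we have
$p\le1/2$. The quantity
$$\Lambda:=p|V|=192\,C_1t^3k^2R(2R+1)^2=O(k^2\log^6k)$$
does not depend on $d$, and both $\Lambda$ and $n$ are at most $2^t$. By
Lemmas~\ref{ld} and~\ref{fold}, the set $V_p$ is $\cH$-free with
probability less than $e^{-kR}$.

Divide a square into equal small squares indexed by $V$. Drop into it a
Poisson number of independent uniform points, with mean
$-|V|\log(1-p)\le2\Lambda$. The occupied small squares are distributed as
$V_p$. If the points contain no copy of a member of $A$, then the occupied
squares form an $\cH$-free set. With probability at least $1/2$ there are
at most $N_0:=\lceil4\Lambda\rceil$ points. As $\alpha_N(A)$ does not
increase with $N$, we obtain
$$\alpha_{N_0}(A)\le2e^{-kR}\le e^{-k\log k}.$$
For $N\ge N_0$, inequality~(\ref{blocks}) now gives
$\alpha_N(A)\le\exp(-Nk\log k/(2N_0))$. Since $N_0=O(k^2\log^6k)$, this
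proves the Theorem.
\end{proof}

In the range of the Theorem the bound is at most $e^{-k\log k}$. This
gives the following symmetric statement.

\begin{corollary}
Let $k\ge3$, $n\le k^2$ and $N\ge Ck^2\log^6k$. If $A\subseteq\Sym_n$ and
$B\subseteq\Sym_N$ both have density at least $e^{-k}$, then some member
of $A$ is a pattern in some member of $B$.
\end{corollary}

Taking $k=\lceil\sqrt n\rceil$ and enlarging $C$, we obtain a constraint
on codes that Proposition~\ref{kraft} does not detect.

\begin{corollary}\label{codes}
Let $n\ge2$ and $N\ge Cn\log^6n$. If $A\subseteq\Sym_n$ has density at
least $e^{-\sqrt n}$, then
$$\alpha_N(A)\le\exp\left(-\frac N{C\sqrt n\log^5n}\right).$$
In particular, this bounds $a_N/N!$ for every pattern-free code with
$a_n/n!\ge e^{-\sqrt n}$. It also bounds the density at length $N$ of
every pattern-closed class that omits a fraction at least $e^{-\sqrt n}$
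of $\Sym_n$.
\end{corollary}

\section{Sharpness and a converse McMillan theorem}
A random permutation of length $N$ has an increasing subsequence of length
$r$ with probability at most
\begin{equation}\label{lis}
\binom Nr\frac1{r!}\le(e^2N/r^2)^r,
\end{equation}
and the same holds for decreasing subsequences. This shows that the range
of $N$ in Theorem~\ref{main} is correct up to logarithms. Indeed, let $k$
be large, $r:=\lfloor k/\log k\rfloor$ and $r\le n\le k^2$. The
permutations in $\Sym_n$ whose first $r$ entries increase form a set $A$
of density $1/r!\ge e^{-k}$. Yet $\alpha_N(A)\ge1-2^{-r}$ for all
$N\le r^2/15$.

We turn to the rate of decay. A point set \emph{has an $r$-grid} if each
axis can be cut into $r$ intervals so that all $r^2$ resulting rectangles
are occupied. Let $g(\sigma)$ be the largest $r$ for which $\sigma$ has an
$r$-grid. If $\sigma$ is a pattern in $\tau$, then $g(\sigma)\le g(\tau)$.
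The construction in the next proof is that of Fox~\cite{fox}; we only keep
track of the parameters we need.

\begin{lemma}\label{foxlemma}
For $r,N\ge2$, the set $\{\tau\in\Sym_N:g(\tau)<r\}$ has density at least
$\exp(-O(N\log^3N/r))$.
\end{lemma}

\begin{proof}
Let $h$ be the least integer with $m:=2^{h-1}\ge(2N)^3$. If $r>N$, the set
is all of $\Sym_N$. If $r<40h^2$, the identity permutation alone gives the
bound. So assume $40h^2\le r\le N$.

There are fewer than $2^h$ dyadic intervals in $[m]$. Keep each product of
two of them independently with probability $e^{-4h/r}$. Let $Q$ be the set
of points of $[m]^2$ all of whose $h^2$ dyadic rectangles are kept. Then
$\E|Q|/m^2=\beta$, where $\beta:=e^{-4h^3/r}\ge e^{-h/10}$.

The \emph{hull} of an interval is the smallest dyadic interval containing
it. An interval with at least two elements contains both middle elements
of its hull, so disjoint intervals have distinct hulls. If $Q$ has an
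$r$-grid, there are therefore $r$ distinct dyadic intervals on each axis
with all $r^2$ products kept. This has probability at most
$$2^{2rh}e^{-4rh}\le e^{-2rh}\le\beta(1-\beta),$$
where we used $1-\beta\ge1/r$. Hence some outcome $Q$ has no $r$-grid and
satisfies $|Q|\ge\beta^2m^2$.

Choose $N$ independent uniform points of this $Q$. Since
$\beta^2\ge(2m)^{-1/3}$, some two of them share a coordinate with
probability at most $N^2/(\beta^2m)\le1/2$. So $Q$ contains at least
$(\beta m)^{2N}/(2\,N!)$ copies of permutations of length $N$. Each
permutation has at most $m^{2N}/(N!)^2$ copies in $[m]^2$. The required
density is therefore at least $\beta^{2N}/2$.
\end{proof}

\begin{theorem}\label{converse}
For all sufficiently large $n$, the following hold.
\begin{enumerate}
\item There is a set $A\subseteq\Sym_n$ of density at least $1-1/n$ such
that, for all $N\ge n$,
$$\alpha_N(A)\ge\exp(-N\log^4N/\sqrt n).$$
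\item Let $(a_1,a_2,\dots)$ be a finitely supported sequence of
nonnegative integers with $a_l=0$ for $l<n$, with $a_n\le n!/2$, and with
\begin{equation}\label{profile}
a_N/N!\le\exp(-N\log^5N/\sqrt n)
\end{equation}
for all $N>n$. Then it is the parameter sequence of a pattern-free code.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r_0:=\lfloor\sqrt{n/(4\log n)}\rfloor$. Drop $l\ge n/2$ uniform
points into a square divided into $r_0^2$ equal squares. Some square stays
empty with probability at most $r_0^2e^{-l/r_0^2}\le1/n$. So the set
$\{g<r_0\}$ has density at most $1/n$ in $\Sym_l$. Part~1 now follows from
Lemma~\ref{foxlemma}, with $A:=\{\sigma\in\Sym_n:g(\sigma)\ge r_0\}$.

For part~2 we need two properties of $g$. The first is
\begin{equation}\label{sum}
g(\sigma\oplus\tau)\le\max\{g(\sigma),g(\tau)\}+1.
\end{equation}
Take an $r$-grid in the sum, with $r\ge2$. A point in its top left
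rectangle and a point in its bottom right rectangle form an inversion, so
they lie in the same summand. If that summand is $\sigma$, it contains the
lowest $r-1$ rows of the grid. If it is $\tau$, it contains the highest
$r-1$ rows. This proves~(\ref{sum}).

The second property is that, for $l\ge n/2$ and $2\le r\le r_0$,
\begin{equation}\label{exact}
|\{\sigma\in\Sym_l:g(\sigma)=r\}|\ge|B|/l^2,
\end{equation}
where $B:=\{\sigma\in\Sym_l:g(\sigma)<r\}$. We use the standard expansion
argument for Cayley graphs~\cite{bs}. Since $B$ has density at most $1/2$,
averaging gives $\omega\in\Sym_l$ with $|B\omega\setminus B|\ge|B|/2$.
This quantity is subadditive under multiplication of permutations, and
$\omega$ is a product of at most $l^2/2$ adjacent transpositions. So some
adjacent transposition takes at least $|B|/l^2$ members of $B$ out of $B$.
Deleting a point lowers $g$ by at most $1$, and two permutations differing
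by an adjacent transposition have a common pattern of length $l-1$. These
images therefore have $g=r$, which proves~(\ref{exact}).

We take the codewords of length $n$ from $A$. By~(\ref{profile}), we need
only consider further lengths $N$ with $\log N\le n^{1/8}$. Put
$N_j:=2^jn$, and say that $N$ lies in \emph{range} $j\ge1$ if
$N_{j-1}<N\le N_j$. Define
$$r_j:=r_0-2j,\qquad
K_j:=\left\lceil\frac{N_j\log^{15/4}N_j}{\sqrt n}\right\rceil.$$
For large $n$ and every relevant $N$ in range $j$, we have $r_j\ge r_0/2$
and $5\sqrt{N_j}\le K_j\le N/4$.

Each codeword of length $N$ will consist of a body and a tag. A
\emph{body} is a permutation of length $N-2K_j$ that has $g=r_j$ and no
decreasing subsequence of length $K_j$. By Lemma~\ref{foxlemma}
and~(\ref{exact}), the first condition holds on a set of density at least
$2e^{-K_j}$. By~(\ref{lis}), the second fails on a set of density at most
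$e^{-K_j}$. So the number of bodies is at least
$$(N-2K_j)!\,e^{-K_j}\ge N!\,e^{-3K_j\log N}\ge a_N.$$

A \emph{tag} is a permutation of length $2K_j$ made of increasing runs,
each run lying entirely below the previous one, in which the first $K_j$
runs have length one. There are $2^{K_j-1}\ge N_j$ tags, so we can give
the lengths $N$ in range $j$ distinct tags $\tau_N$. A tag avoids the
pattern $132$, and hence has $g\le2$. As codewords of length $N$ we take
$\sigma\oplus\tau_N$, for $a_N$ distinct bodies $\sigma$.

By~(\ref{sum}), codewords in range $j$ have $g\in\{r_j,r_j+1\}$, while
those of length $n$ have $g\ge r_0$. So a codeword of length $n$ is not a
pattern in a longer codeword, and a codeword in one range is not a pattern
in a codeword of a later range. Now let $N<N'$ lie in the same range $j$.
The inversions of $\tau_N$ connect all its points, so a copy of $\tau_N$
in a codeword $\sigma'\oplus\tau_{N'}$ must lie in one summand. It cannot
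lie in $\sigma'$, because $\tau_N$ has a decreasing subsequence of length
$K_j$. It cannot lie in $\tau_{N'}$, which is a different permutation of
the same length. Hence the code is pattern-free.
\end{proof}

Passing to a subset of $A$ cannot decrease $\alpha_N(A)$. Thus
Corollary~\ref{codes} and Theorem~\ref{converse} answer Question~\ref{q}
for dense sets as follows.

\begin{corollary}
Let $n$ be sufficiently large, $e^{-\sqrt n}\le\eta\le1/2$ and
$N\ge Cn\log^6n$. Let $\alpha$ be the maximum of $\alpha_N(A)$ over all
$A\subseteq\Sym_n$ of density at least $\eta$. Then
$$\frac N{C\sqrt n\log^5n}\le\log\frac1\alpha\le\frac{N\log^4N}{\sqrt n}.$$
\end{corollary}

\section{Open problems}
Our upper bound leaves open the lengths between $n$ and $Cn\log^6n$. For
$A$ of density $1/2$, is $\alpha_{2n}(A)\le\exp(-n^{1/2-o(1)})$? When $k$
is much larger than $\sqrt n$, can the rate $N/k$ in Theorem~\ref{main} be
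raised to $N/\sqrt n$, up to logarithmic factors?

\end{document}
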